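\documentclass[onecolumn,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\DeclareMathOperator{\Sign}{Sign}
\DeclareMathOperator{\Real}{Re}
\DeclareMathOperator{\Imag}{Im}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\title{Least Chattering at a Given Switching Rate for a Second-Order Actuator with Dynamic Sliding Manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A dynamic sliding manifold can lower the chattering amplitude of an integrator with a critically damped second-order actuator, but the known design also makes the relay switch faster. We determine exactly the least amplitude compatible with a given switching rate. For relay gain $K$, actuator time constant $\tau$ and mean time $h$ between switches, every solution that eventually switches at isolated instants has amplitude at least $\frac{K\tau}{8}\Phi(h/\tau)$, with an explicit function $\Phi$. The manifold, used with its equivalent control, may be of any order, nonlinear or time-varying. For each $h$, the bound is approached by locally stable limit cycles of stable, minimum-phase linear manifolds tuned to $\tau$. At the switching rate of the static manifold, the best reduction is by a factor of about $4.1$, whereas harmonic balance allows only $1.1$. In the limit of fast switching, the known design is eight times above the optimum, and it cannot be improved without a larger peak control.
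\end{abstract}

\section{Introduction}
Actuator dynamics that are neglected in the design of a sliding mode controller turn ideal sliding into chattering~\cite{shtessel,boikofridman}. Its amplitude and frequency are usually estimated by harmonic balance (HB)~\cite{shtessellee,martinez}. For a given linear loop, the periodic motions and their local stability can also be computed exactly~\cite{tsypkin,astrom,boiko}; a recent analysis of a sampled loop is~\cite{upadhyay}. Such tools have been used to design compensating filters~\cite{boiko} and to assign the amplitude and frequency of an oscillation with two relays~\cite{aguilar}.

N\"other, Watermann and Reger~\cite{nwr} keep the relay and its gain fixed. They replace the static sliding manifold (SSM) by a dynamic sliding manifold (DSM) in the sense of~\cite{young}. For an integrator with a second-order actuator, they show that a first-order DSM lowers the HB amplitude. They also observe that it raises the frequency, and suggest tuning it to the highest acceptable frequency. This leaves open how much of the reduction has to be paid for by faster switching.

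The order of magnitude to expect is classical. For relative degree three and switching intervals of length $h$, the accuracy scales as $h^3$~\cite{levant}, and under a bound on the highest derivative the extremal motions are the Euler splines of the Landau--Kolmogorov inequality~\cite{schoenberg}. However, a DSM adds to the relay an equivalent control of unrestricted size, so no such bound is available. We are not aware of an earlier sharp limit that covers all manifolds.

In this paper we find the exact trade-off for the system of~\cite{nwr}. The lower bound concerns true solutions and assumes neither periodicity nor symmetry. It holds whether or not $\tau$ is known. For each given $\tau$, it is approached by linear manifolds that meet the stability requirements of~\cite{nwr}. Their limit cycles are locally stable and lie well below the least amplitude that HB permits.

Section~\ref{sec:problem} states the problem and Section~\ref{sec:hb} derives the HB prediction. The main results are the lower bound in Section~\ref{sec:lower} and the matching construction in Section~\ref{sec:upper}. Section~\ref{sec:effort} treats the control effort and actuators of higher order. Section~\ref{sec:example} gives numerical values and Section~\ref{sec:conclusion} concludes.

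\section{Problem Statement}\label{sec:problem}
The plant and the actuator are
\begin{equation}\label{eq:plant}
\dot x=u,\qquad \left(1+\tau\tfrac{d}{dt}\right)^n u=u_{\rm a},\qquad \tau>0,
\end{equation}
with $n=2$ unless stated otherwise. We write $P(s)=(1+\tau s)^n-1$. By a \emph{DSM} we mean a controller of the form
\begin{equation}\label{eq:dsm}
\sigma=x+\eta,\qquad u_{\rm a}=-Kv-\dot\eta,\qquad v\in\Sign\sigma,
\end{equation}
where $K>0$ and $\Sign 0=[-1,1]$. The signal $\eta$ is locally absolutely continuous and may be generated in any way. The equivalent control $-\dot\eta$ yields the reaching law $\dot\sigma=-Kv$ when there is no actuator. A coefficient $l\ne0$ in front of $x$ would only replace $K$ by $K/|l|$. The SSM is $\eta=0$, and the design of~\cite{nwr} is
\begin{equation}\label{eq:nwr}
\eta=-z,\qquad \dot z=fz+gx,\qquad 0<g<-f .
\end{equation}

A DSM is \emph{linear} if $\sigma=H(s)x$ for a minimally realized real rational $H$ with $H(\infty)=1$. The partially closed loop, with input $v$, is then
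\begin{equation}\label{eq:G}
s(P+H)x=-Kv,\qquad \sigma=-KGv,\qquad G=\frac{H}{s(P+H)}.
\end{equation}
We call a linear DSM \emph{admissible} if $H$ has no poles, and $H$ and $P+H$ have no zeros, in $\Real s\ge0$. These are the requirements of~\cite{nwr}: the filter is stable, the ideal sliding motion is stable, and the partially closed loop is stable apart from one integrator.

A solution is a \emph{chattering solution} if $x$ is bounded and there are instants $t_0<t_1<\dots\to\infty$ with $v=(-1)^j$ on $(t_j,t_{j+1})$. Its amplitude and its mean switching interval are
\[
\hat x=\limsup_{t\to\infty}|x(t)|,\qquad h=\limsup_{j\to\infty}t_j/j .
\]
Solutions that slide or switch infinitely fast at arbitrarily late times are not considered.

A function $y$ is \emph{antiperiodic} if $y(t+h)=-y(t)$. A \emph{symmetric cycle} is an antiperiodic solution with $v=1$ on $(0,h)$. Its frequency is $\omega=\pi/h$. We call it \emph{stable} if it is locally orbitally exponentially stable. The aim is to find the infimum of $\hat x$ for given $K$, $\tau$ and $h$.

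\section{Chattering Analysis by Harmonic Balance}\label{sec:hb}
By~\eqref{eq:plant} and~\eqref{eq:dsm}, $\dot\sigma=-Kv+u-u_{\rm a}$ and $u_{\rm a}-u=P(\frac d{dt})\dot x$. Hence, for every DSM,
\begin{equation}\label{eq:w}
w:=\sigma+P\left(\tfrac d{dt}\right)x\qquad\text{satisfies}\qquad \dot w=-Kv .
\end{equation}

Apply HB to a linear DSM, with phasors $x_1$ and $\sigma_1>0$ at the frequency $\omega=\pi/h$. The phasor of $v$ is $4/\pi$, so~\eqref{eq:w} gives $i\omega P(i\omega)x_1=-4K/\pi-i\omega\sigma_1$. Thus every HB solution satisfies
\begin{equation}\label{eq:hb}
|x_1|\ge \hat x_{\rm HB}:=\frac{4Kh}{\pi^2|P(i\omega)|}.
\end{equation}
We shall see that true solutions are not subject to this bound.

\section{Lower Bound for All Dynamic Sliding Manifolds}\label{sec:lower}
For $m\ge0$ put
\begin{equation}\label{eq:Phi}
\kappa(m)=\frac{m^2/2}{e^m-1-m},\qquad r=1-\kappa(m),\qquad q=m-r,\qquad \Phi=(1-r)e^r\sinh q-q,
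\end{equation}
where $\kappa(0)=1$. By Lemma~\ref{lem:arcs} below, this defines $r(q)$ and $\Phi(q)$ for all $q\ge0$.

\subsection{Comparison Arcs}
The solution of $Y''+Y'=t$ with $Y(\rho)=Y'(\rho)=0$ is
\[
Y_\rho(t)=\int_\rho^t\nu(1-e^{\nu-t})\,d\nu=\frac{t^2-\rho^2}{2}+1-t-(1-\rho)e^{\rho-t}.
\]
It satisfies
\begin{equation}\label{eq:dY}
Y_\rho'(t)=\int_\rho^t\nu e^{\nu-t}\,d\nu,\qquad \partial_\rho Y_\rho(t)=\rho\,(e^{\rho-t}-1).
\end{equation}

\begin{lemma}\label{lem:arcs}
The map $m\mapsto q$ is an increasing bijection of $[0,\infty)$. Moreover, with $r=r(q)$:
\begin{enumerate}
\item[(a)] $r$ is concave, $r(0)=0$ and $0<r'\le1/2$.
\item[(b)] $0=Y_r(-q)\le Y_r(t)\le Y_r(q)=2\Phi(q)$ for $|t|\le q$.
\item[(c)] $\Phi$ is convex and strictly increasing, and $q\Phi'(q)\ge2\Phi(q)$. Also $\Phi\sim q^3/24$ as $q\to0$ and $\Phi\sim q^2/4$ as $q\to\infty$.
\item[(d)] $2e^{-r}\le1+e^{-q}$.
\end{enumerate}
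\end{lemma}
\begin{proof}
(a) We have $1/\kappa=F(m):=2\int_0^1(1-\nu)e^{m\nu}d\nu$. Thus $\kappa'<0$ and $\kappa'(0)=-1/3$. Write $F^3\kappa''=2F'^2-FF''$ as a symmetric double integral and substitute $\nu_{1,2}=a\pm b$. The result is a positive multiple of
\[
\int_0^1e^{2ma}\int_{-a}^{a}(a^2-3b^2)\max\{(1-a)^2-b^2,0\}\,db\,da .
\]
Both factors of the inner integrand are nonincreasing in $|b|$, and the first has integral zero. By Chebyshev's integral inequality, $\kappa''\ge0$. Hence $dq/dm=1+\kappa'\ge2/3$, and $r'(q)=-\kappa'/(1+\kappa')$ is nonincreasing with values in $(0,1/2]$.

(b) For $a>0$, substitution gives $Y_r(r-a)=(e^a-1-a)(\kappa(a)-\kappa(m))$. So $Y_r(-q)=0$ and $Y_r\ge0$ on $[-q,r]$. Clearly $Y_r\ge0$ on $[r,\infty)$, and $Y_r(q)-Y_r(-q)=2\Phi(q)$. For $0\le a\le q$, another substitution gives
\[
e^{a}\left[Y_r(q)-Y_r(2a-q)\right]=e^{-a}\left[Y_r(q-2a)-Y_r(-q)\right]+4(q-a)(a\cosh a-\sinh a).
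\]
The right-hand side is nonnegative, which proves the upper bound.

(c) Put $d=q-r$, $e_1=1-e^{-d}$, $e_2=d-e_1$ and $e_3=d^2/2-e_2$. Each $e_{j+1}$ is the integral of $e_j$ from $0$ to $d$. By (b),
\[
2\Phi=re_2+e_3,\qquad 2\Phi'=e_2+(1-r')\,re_1 .
\]
By (a), $\Phi'$ is positive and increasing for $q>0$. Concavity of $r$ gives $q(1-r')\ge d$. We have $de_1\ge e_2$ because $e_1$ increases, and $de_2\ge2e_3$ because $e_2$ is convex in $d$. Therefore $2q\Phi'\ge(r+d)e_2+rde_1\ge4\Phi$. The asymptotics follow from $r\sim d\sim q/2$ as $q\to0$ and from $r<1$.

(d) Define $\mu\ge0$ by $2e^{-\mu}=1+e^{-q}$. By~\eqref{eq:dY}, $Y_\rho(-q)$ increases strictly with $\rho\ge0$, and it vanishes at $\rho=r$. So it suffices to show
\[
Q(q):=e^{-q}Y_\mu(-q)=\int_{-q}^{\mu}\nu(e^\nu-e^{-q})\,d\nu\le0 .
\]
Let $\beta=e^\mu-1\ge\mu$ and $\lambda=q-\mu=-\ln(1-\beta)\ge\beta+\beta^2/2$. Using $\mu'=e^{\mu-q}/2$, we find
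\[
2e^qQ'(q)=\mu\beta(3+\beta)-\lambda^2-2\mu\lambda\le0,
\]
since $\lambda^2\ge\mu\beta$ and $2\mu\lambda\ge\mu\beta(2+\beta)$. As $Q(0)=0$, the claim follows.
\end{proof}

The next lemma bounds the motion between two switches. Unequal switching intervals will be accounted for by
\[
V(p)=\int_0^pY'_{r(t)}(t)\,dt\ge0,\qquad p\ge0,
\]
which plays the role of a storage function~\cite{willems}.

\begin{lemma}\label{lem:step}
Let $p,\bar p\ge0$, and let $y\in C^2[-p,\bar p]$ satisfy $y\ge0$ and $y''+y'\ge t$. Then
\[
y(-p)+y(\bar p)\ge2\Phi(p)+V(\bar p)-V(p).
\]
\end{lemma}
\begin{proof}
For $t\ge r(p)$ define $\mu(t)$ by $2e^{-\mu(t)}=e^p+e^{-t}$, and put
\[
\rho(t)=\max\{r(p),\mu(t)\}\in[0,t],\qquad \Psi(t)=Y_{\rho(t)}(-p)+Y_{\rho(t)}(t).
\]
Then $\Psi(r(p))=0$, and we set $\Psi=0$ on $[0,r(p)]$. Since $\mu(p)\le0$, we have $\Psi(p)=2\Phi(p)$.

We first show $y(-p)+y(\bar p)\ge\Psi(\bar p)$. We may assume $\bar p>r(p)$. Let $\rho=\rho(\bar p)$ and $Z=y-Y_\rho$. Since $Z''+Z'\ge0$, $Z$ is a convex function of $e^{-t}$. Write $e^{-\rho}=\alpha e^p+(1-\alpha)e^{-\bar p}$, where $0\le\alpha\le1/2$. Then
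\[
\alpha Z(-p)+(1-\alpha)Z(\bar p)\ge Z(\rho)=y(\rho)\ge0 .
\]
If $\alpha<1/2$, then $\rho=r(p)$ and so $Z(-p)=y(-p)\ge0$. In either case $Z(-p)+Z(\bar p)\ge0$, as claimed.

It remains to show that $\Psi-V$ is minimal at $t=p$. By~\eqref{eq:dY}, the derivative of $Y_\rho(-p)+Y_\rho(t)$ with respect to $\rho$ vanishes at $\rho=\mu(t)$. Hence $\Psi'(t)=Y'_{\rho(t)}(t)$ for $t>r(p)$. Also by~\eqref{eq:dY}, $Y'_\rho(t)$ is nonincreasing in $\rho\ge0$. For $t>p$, Lemma~\ref{lem:arcs}(a),(d) gives $\rho(t)\le r(t)$, so $\Psi'\ge V'$. For $t<p$, either $\Psi'(t)=0$ or $\rho(t)\ge r(p)\ge r(t)$, so $\Psi'\le V'$.
\end{proof}

\subsection{Chattering Analysis}
\begin{theorem}\label{thm:lower}
For system~\eqref{eq:plant} with $n=2$ and any DSM~\eqref{eq:dsm}, every chattering solution has $h<\infty$ and
\begin{equation}\label{eq:main}
\hat x\ge\frac{K\tau}{8}\,\Phi\!\left(\frac h\tau\right).
\end{equation}
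\end{theorem}
\begin{proof}
Rescale time and $x$ so that $K=1$ and $\tau=2$. Then~\eqref{eq:w} reads $4(\ddot x+\dot x)=w-\sigma$. Fix $E>4\hat x$. After discarding an even number of switches, $4|x|\le E$ for $t\ge t_0$.

Put $p_j=(-1)^jw(t_j)$. On $[t_j,t_{j+1}]$, the variable $\theta=-(-1)^jw(t)$ runs with unit speed from $-p_j$ to $p_{j+1}$. In particular,
\begin{equation}\label{eq:len}
t_{j+1}-t_j=p_j+p_{j+1}>0 .
\end{equation}
Regard $y_j=E-4(-1)^jx$ as a function of $\theta$. Then
\[
0\le y_j\le2E,\qquad y_j''+y_j'=\theta+|\sigma|\ge\theta,\qquad y_{j-1}(p_j)+y_j(-p_j)=2E .
\]
Thus the numbers $b_j=y_j(-p_j)+y_j(p_{j+1})$ satisfy
\begin{equation}\label{eq:budget}
\sum_{j=1}^Mb_j\le2E(M+1).
\end{equation}

Some $p_j$ may be negative, but by~\eqref{eq:len} no two consecutive ones are. Let $\iota_j=1$ if $p_j<0$ and $\iota_j=0$ otherwise. For $j\ge1$ put $a_j=\max\{p_j,0\}+\min\{p_{j-1},0\}\ge0$. We claim
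\begin{equation}\label{eq:claim}
b_j\ge2\Phi(a_j)+V(a_{j+1})-V(a_j)-2E\iota_{j-1}.
\end{equation}
There are three cases.
\begin{itemize}
\item If $p_{j+1}<0$, then $a_{j+1}=0$. Lemma~\ref{lem:step} with $y=0$ on $[-a_j,0]$ shows that the right-hand side is nonpositive.
\item If $p_j<0$, then $a_j=0$ and $a_{j+1}=p_j+p_{j+1}$. Apply Lemma~\ref{lem:step} to $y_j(\,\cdot-p_j)$ on $[0,a_{j+1}]$.
\item Otherwise $a_j\le p_j$ and $a_{j+1}=p_{j+1}$. Apply Lemma~\ref{lem:step} to $y_j$ on $[-a_j,a_{j+1}]$. Since $a_j=p_j$ unless $\iota_{j-1}=1$, we have $y_j(-a_j)\le y_j(-p_j)+2E\iota_{j-1}$.
\end{itemize}

Choose $q>0$ with $\Phi(q)=E$. By Lemma~\ref{lem:arcs}(c),
\[
\Phi(a_j)\ge E+\Phi'(q)(a_j-q)+E\iota_j .
\]
Indeed, for $\iota_j=0$ this is convexity, and for $\iota_j=1$ it is $q\Phi'(q)\ge2E$, because then $a_j=0$. Insert this in~\eqref{eq:claim} and sum. The terms with $V$ and $\iota$ telescope, and~\eqref{eq:budget} gives
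\[
2\Phi'(q)\sum_{j=1}^M(a_j-q)\le4E+V(a_1).
\]
Finally, $p_{j-1}+p_j=2a_j+|p_{j-1}|-|p_j|$. Hence $t_M-t_0\le2\sum_{j=1}^Ma_j+|p_0|\le2Mq+O(1)$. So $h\le2q$, that is, $\Phi(h/2)\le E$. Letting $E\downarrow4\hat x$ proves~\eqref{eq:main}.
\end{proof}

\begin{remark}
The proof uses only~\eqref{eq:w} and $v\sigma\ge0$. For an actuator with damping ratio $D>0$ we have $P=\tau^2s^2+2D\tau s$. Applying the proof to $D^2x$ and $\tau/D$ gives $\hat x\ge K\tau\,\Phi(Dh/\tau)/(8D^3)$.
\end{remark}

\section{Linear Manifolds that Approach the Bound}\label{sec:upper}
In this section $K=1$, $h>0$ is fixed, $\omega=\pi/h$, and $k$ runs over the odd integers. On a symmetric cycle, $v$ and $w$ are the antiperiodic functions with $v_*=1$ and $w_*=h/2-t$ on $(0,h)$. The Fourier coefficients of $v_*$ are $v_k=2/(i\pi k)$. For any $n\ge2$, \eqref{eq:w} determines $x$ from $\sigma$:
\[
x(t)=X[\sigma](t):=\int_0^h\Gamma(t-\nu)\,(w_*-\sigma)(\nu)\,d\nu,\qquad \Gamma(t)=\frac1h\sum_k\frac{e^{ik\omega t}}{P(ik\omega)}.
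\]
The kernel $\Gamma$ is continuous. If $\sigma$ concentrates in a pulse of area $J$ just after each switch, then $x$ tends to
\[
x_J=X[0]-J\,\Gamma .
\]
We generate such pulses by narrow resonances at the harmonics, a device familiar from repetitive control~\cite{hara}. The resonances have to be shaped so that the manifold is admissible and the cycle is stable.

\subsection{Construction and Stability}
\begin{lemma}\label{lem:real}
Let $n\ge2$, $J\ge0$ and $\delta>0$. There is an admissible linear DSM with a stable symmetric cycle of half-period $h$ such that $\|x-x_J\|_\infty<\delta$.
\end{lemma}
\begin{proof}
\emph{Step 1: the waveform.} Let $S_0=(1+\tau s)^{-n}$ and $G_0=S_0/s$. The impulse response $\mathcal G_0$ of $G_0$ tends to $1$ exponentially. Put
\[
C_0=1+2\sum_{j\ge1}|\mathcal G_0(jh)-1|,\qquad \sigma_0(t)=-\sum_kG_0(ik\omega)v_ke^{ik\omega t}.
\]
We seek an antiperiodic $\sigma\in C^1$ with
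\begin{equation}\label{eq:wave}
\sigma(0)=0,\quad \dot\sigma(0)>C_0+|\dot\sigma_0(0)|,\quad \sigma>0\text{ on }(0,h),\quad \|X[\sigma]-x_J\|_\infty<\delta .
\end{equation}
For small $\lambda>0$, one example on $[0,h]$ is $\lambda\tanh(\lambda^{-2}\sin\omega t)$ plus a smooth nonnegative bump of area $J$ supported in $(0,\lambda)$. Among antiperiodic functions with $\sigma(0)=0$, the conditions~\eqref{eq:wave} are open in $C^1$. By trigonometric approximation, they hold for some
\[
\sigma_*(t)=\sigma_0(t)-\sum_{k\in\mathcal K}\gamma_kv_ke^{ik\omega t},\qquad\gamma_{-k}=\bar\gamma_k,
\]
with a finite symmetric set $\mathcal K\supset\{\pm1,\pm3\}$.

Let $\Sigma_k$ be the segment from $S_0(ik\omega)$ to $S_0(ik\omega)+ik\omega\gamma_k$. Since $S_0(ik\omega)\notin\{0,1\}$, it meets $\{0,1\}$ only if $\gamma_k$ lies on one of two rays. The condition $\sigma_*(0)=0$ is a single real linear equation involving all $\Imag\gamma_k$, so it does not restrict any one $\gamma_k$. After a small perturbation, we may therefore assume that no $\Sigma_k$ meets $\{0,1\}$.

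\emph{Step 2: the manifold.} For odd $N$ put
\[
\Lambda(\zeta)=\sum_{j=1,3,\dots,N}\frac{\zeta^j}{j},\qquad
\psi(p)=\left[\frac12+\frac1{2\Lambda(1)}\Lambda\!\left(\frac{1-p}{1+p}\right)\right]^{n+2}.
\]
The only pole of $\psi$ is $-1$, and $\psi=O(|p|^{-n-2})$ at infinity. Further, $\psi(0)=1$, $\psi'(0)\ne0$, and $|\psi(p)|<1$ for all other $p$ with $\Real p\ge0$. The Fourier sums of a square wave are uniformly bounded, so $\Imag\Lambda$ is bounded on the unit disc uniformly in $N$, whereas $\Lambda(1)\to\infty$. Hence, for large $N$, $\psi$ maps $\Real p\ge0$ into any prescribed neighborhood of $[0,1]$. Fix $N$ such that $S_0(ik\omega)+ik\omega\gamma_k\psi(p)$ stays at a positive distance from $\{0,1\}$ for $\Real p\ge0$ and $k\in\mathcal K$.

For $\varepsilon>0$ define the real rational functions
\[
R(s)=\sum_{k\in\mathcal K}\gamma_k\,\psi\!\left(\frac{s-ik\omega}{\varepsilon}\right),\qquad S=S_0+sR,\qquad L=\frac{1-S}{s}=L_0-R,
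\]
where $L_0=(1-S_0)/s$. They have no poles in $\Real s\ge0$.

For small $\varepsilon$, neither $S$ nor $L$ has a zero there. On sufficiently small fixed half-discs around the points $ik\omega$, $k\in\mathcal K$, the choice of $N$ gives $S\notin\{0,1\}$. Elsewhere in the half-plane, $|R|\le C\varepsilon^{n+2}(1+|s|)^{-n-2}$. On the other hand, $(1+|s|)^n|S_0|$ and $(1+|s|)|L_0|$ are bounded away from zero, the latter because $|S_0(s)|<1$ for $s\neq0$ and $L_0(0)=n\tau$. Thus $|sR|<|S_0|$ and $|R|<|L_0|$ outside the half-discs.

Now set
\[
H=\frac Ps\cdot\frac SL,\qquad\text{so that}\qquad P+H=\frac Ps\cdot\frac1L,\qquad H(\infty)=1 .
\]
The polynomial $P/s$ has no zeros in $\Real s\ge0$. So $H$ is admissible, and~\eqref{eq:G} gives $G=G_0+R$.

\emph{Step 3: the cycle.} Let $(A,B,C)$ be the state-space matrices of the partially closed loop from $v$ to $\sigma$. Then $CB=0$, and $A$ has a simple eigenvalue $0$ and all others in $\Real s<0$. So there is a unique antiperiodic response to $v_*$. Its output $\sigma_\varepsilon=-\sum_kG(ik\omega)v_ke^{ik\omega t}$ tends to $\sigma_*$ in $C^1$ as $\varepsilon\to0$, by the decay of $\psi$.

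The value $\sigma_\varepsilon(0)$ is affine in $\Imag\gamma_1$, with slope tending to $-4/\pi$. We change $\gamma_{\pm1}$ by $o(1)$ so that $\sigma_\varepsilon(0)=0$; this does not affect Step~2. Then $\sigma_\varepsilon$ satisfies~\eqref{eq:wave} for small $\varepsilon$. The response is therefore a symmetric cycle with transversal switches, and $\|x-x_J\|_\infty<\delta$.

\emph{Step 4: stability.} The saltation matrix at each switch is $I+2BC/\dot\sigma_\varepsilon(0)$. Hence the monodromy matrix is $W^2$, where
\[
W=-\left(I+\frac{2BC}{\dot\sigma_\varepsilon(0)}\right)e^{Ah}.
\]
Time shifts give $W$ the eigenvalue $1$. By the Poincar\'e map criterion, the cycle is stable if this eigenvalue is simple and all others lie in the open unit disc; see~\cite{astrom}. Let $\mathcal G(t)=-Ce^{At}B$ be the impulse response of $G$. The determinant formula for a rank-one perturbation gives
\[
\det(\zeta I-W)=\det(\zeta I+e^{Ah})\,\frac{\chi(\zeta)}{\dot\sigma_\varepsilon(0)},\qquad
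\chi(\zeta)=\dot\sigma_\varepsilon(0)+2\sum_{j\ge1}\mathcal G(jh)(-\zeta)^{-j},
\]
with the series continued as a rational function. In particular, $\chi(1)=0$. The part $\mathcal G_0$ of $\mathcal G$ contributes
\[
\chi_0(\zeta)=-\frac2{\zeta+1}+2\sum_{j\ge1}(\mathcal G_0(jh)-1)(-\zeta)^{-j}.
\]
We have $\Real\chi_0\ge-C_0$ for $|\zeta|\ge1$, $\zeta\ne-1$. The pole at $-1$ cancels the only zero of $\det(\zeta I+e^{Ah})$ in $|\zeta|\ge1$. It remains to locate the zeros of $\chi$ in that set.

Let $\check\psi$ be the impulse response of $\psi$; it vanishes at $0$. Then $(\mathcal G-\mathcal G_0)(jh)=(-1)^j\varepsilon\check\psi(\varepsilon jh)\sum_k\gamma_k$, and
\[
-\frac2h\sum_k\gamma_k\to c:=\dot\sigma_*(0)-\dot\sigma_0(0)>0 .
\]
By Poisson summation,
\[
\varepsilon h\sum_{j\ge1}\check\psi(\varepsilon jh)e^{-sjh}=\sum_{j\in\mathbb Z}\psi\!\left(\frac{s+2ij\omega}\varepsilon\right)=\psi(s/\varepsilon)+o(1),
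\]
uniformly for $|\Imag s|\le\omega$ and $\Real s\ge-\varepsilon/2$. On this set, therefore,
\[
\chi(e^{sh})=\dot\sigma_*(0)+\chi_0(e^{sh})-c\,\psi(s/\varepsilon)+o(1).
\]
Since $\dot\sigma_*(0)>C_0$ and $\psi(\infty)=0$, there is a constant $C_1$ such that, for small $\varepsilon$, the real part is positive when $\Real s\ge0$ and $|s|\ge C_1\varepsilon$.

For the remaining $s$, put $s=\varepsilon p$. Then $\chi(e^{\varepsilon hp})$ converges locally uniformly on $\Real p>-1/2$. Because $\chi(1)=0$, the limit is $c(1-\psi(p))$. Its only zero in $\Real p\ge0$ is the simple zero $p=0$. By Hurwitz's theorem, for small $\varepsilon$ the only zero of $\chi$ in $|\zeta|\ge1$ is the simple zero $\zeta=1$.
\end{proof}

\subsection{Chattering Analysis}
\begin{theorem}\label{thm:upper}
Let $n=2$. For all $K,\tau,h,\delta>0$ there is an admissible linear DSM with a stable symmetric cycle of half-period $h$ and amplitude $\hat x<\frac{K\tau}8\Phi(h/\tau)+\delta$.
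\end{theorem}
\begin{proof}
Rescale to $K=1$ and $\tau=2$, and let $q=h/2$ and $r=r(q)$. Define
\[
x_*(t)=\tfrac14\left(\Phi(q)-Y_r(t-q)\right),\qquad0\le t\le h .
\]
By Lemma~\ref{lem:arcs}(b), $x_*$ has a continuous antiperiodic extension with $\|x_*\|_\infty=\Phi(q)/4$. On $(0,h)$ it satisfies $4(\ddot x_*+\dot x_*)=w_*$. At $t=0$, the function $4\dot x_*$ jumps by $-J$, where $J=Y_r'(-q)+Y_r'(q)$. Both summands are nonnegative, again by Lemma~\ref{lem:arcs}(b). Comparing Fourier coefficients gives $x_*=x_J$, and Lemma~\ref{lem:real} applies.
\end{proof}

\begin{remark}
The manifold in Theorem~\ref{thm:upper} depends on $\tau$, and we do not bound its order. The cycle persists under small changes of $\tau$, because it is transversal and hyperbolic. Other attractors are not excluded.
\end{remark}

\section{Control Effort and Actuator Order}\label{sec:effort}
\subsection{Control Effort}
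As $h/\tau\to0$, the optimum~\eqref{eq:main} behaves like $Kh^3/(192\tau^2)$, and the rescaled arc $x_*$ tends to the cubic Chebyshev polynomial. The design~\eqref{eq:nwr} produces an Euler spline instead. A Landau--Kolmogorov argument shows that the difference has to be paid for by control effort.

\begin{theorem}\label{thm:effort}
Let $n=2$.
\begin{enumerate}
\item[(a)] For any DSM, a chattering solution with $|u_{\rm a}|\le U$ for large $t$, where $U>0$, satisfies
\[
\hat x\ge\frac{K^3h^3}{24U^2\tau^2}\left(\frac3{\cosh(Kh/(U\tau))}-2\right).
\]
\item[(b)] The family~\eqref{eq:nwr} has symmetric cycles with arbitrarily small $h/\tau$. As $h/\tau\to0$, all its symmetric cycles satisfy, uniformly in $f$ and $g$,
\[
\hat x=\frac{Kh^3}{24\tau^2}\left(1+O(h/\tau)\right),\qquad\|u_{\rm a}\|_\infty=K\left(1+O(h^2/\tau^2)\right).
\]
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Assume $h>0$. The function $\xi=(1+\tau\frac d{dt})^2x=x+w-\sigma$ has derivative $u_{\rm a}$. We have $\sigma(t_j)=0$ for $j\ge1$, and $|w(t_j)|+|w(t_{j+1})|\ge K(t_{j+1}-t_j)$. Hence $\limsup|\xi(t_j)|\ge Kh/2-\hat x$. For $b>0$ and $\beta=b/\tau$, integration by parts gives
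\[
\int_{-b}^b(b-|t|)e^{t/\tau}\xi(t_j+t)\,dt=\tau^2\left(e^\beta x(t_j+b)-2x(t_j)+e^{-\beta}x(t_j-b)\right).
\]
Use $|\xi(t_j+t)-\xi(t_j)|\le U|t|$ and let $j\to\infty$ to obtain
\[
2\tau^2(\cosh\beta-1)\left(\tfrac12Kh-\hat x\right)-\tfrac13Ub^3\cosh\beta\le2\tau^2(\cosh\beta+1)\,\hat x .
\]
Since $\cosh\beta-1\ge\beta^2/2$, this gives $\tau^2\hat x\ge Khb^2/(8\cosh\beta)-Ub^3/12$. Take $b=Kh/U$.

(b) Here $H=(s-f-g)/(s-f)$, so $|H|\le1$ on the imaginary axis. By~\eqref{eq:G}, the Fourier coefficients of $x$ are $-Kv_k\tau^{-2}(ik\omega)^{-3}(1+O(h/\tau))$, uniformly in $k$. The leading terms form an absolutely convergent series with maximum
\[
\frac{4K}{\pi\tau^2\omega^3}\sum_{k=1,3,\dots}k^{-4}=\frac{Kh^3}{24\tau^2}.
\]
The coefficients of $u_{\rm a}+Kv$ are $Kv_k(H-1)/(P+H)=O(Kh^2\tau^{-2}|k|^{-3})$. This proves both estimates.

For existence, let $K=\tau=1$, $f=-a$ and $\omega=c\sqrt a$ with $1\le c\le2$. In the limiting case $g=a$ we have $1/G(i\nu)=-(2+a)\nu^2+i\nu(1+2a-\nu^2)$. Let $\sigma$ be the antiperiodic response to $v_*$, as a function of $\theta=\omega t$. As $a\to\infty$, dominated convergence in its Fourier series gives, uniformly in $c$,
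\[
a\omega^2\sigma\to\tfrac12\theta(\pi-\theta)\ \text{ in }C^1[0,\pi],\qquad
a\omega^3\sigma(0)\to\frac4\pi\sum_{k=1,3,\dots}\frac{2-c^2k^2}{k^4}=\frac\pi{12}(\pi^2-6c^2).
\]
For large $a$, the second limit shows that $\sigma(0)$ changes sign between $c=1$ and $c=2$. By the first limit, $\sigma>0$ on $(0,\pi)$ wherever $\sigma(0)=0$. Both facts persist for $g$ slightly below $a$, which gives a symmetric cycle.
\end{proof}

Thus, in the limit of fast switching, the design of~\cite{nwr} is optimal among manifolds whose peak control tends to $K$. Without this restriction its amplitude can be lowered by a factor of $8$, and by no more.

\subsection{Actuator Order}
The pulses in $\sigma$ can remove the fundamental oscillation from $x$ altogether. For actuators of high order, the least amplitude of a symmetric cycle is therefore governed by the attenuation at $3\omega$.

\begin{theorem}\label{thm:order}
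Let $n\ge2$, $h>0$ and $P_k=|P(ik\pi/h)|$. For any DSM, every symmetric cycle of half-period $h$ satisfies
\[
\hat x\ge\frac{8Kh}{9\pi(P_3+\sqrt5\,P_1)}.
\]
For each $\delta>0$, some admissible linear DSM has a stable symmetric cycle of half-period $h$ with
\[
\hat x<\frac{4Kh}{\pi^2}\sum_{k=3,5,\dots}\frac{1-k^{-2}}{P_k}+\delta .
\]
\end{theorem}
\begin{proof}
Let $K=1$, $\theta=\omega t$ and $w_1=4h/\pi^2$, so that $w_*=w_1\sum_{k=1,3,\dots}k^{-2}\cos k\theta$. The function
\[
\phi=2\sin\theta-\cos\theta+\cos3\theta=2\sin\theta\,(1-\sin2\theta)
\]
satisfies $\phi\sigma\ge0$. Writing $\langle\cdot\rangle$ for the mean over a period, \eqref{eq:w} gives $\langle\phi\,P(\frac d{dt})x\rangle\le\langle\phi w_*\rangle=-\frac49w_1$. After integration by parts, the left-hand side has modulus at most $\frac2\pi(\sqrt5P_1+P_3)\hat x$. This is the first claim.

For the second, take $J=hw_1/2$. Then the $k$th harmonic of $x_J$ has amplitude $w_1(1-k^{-2})/P_k$, and Lemma~\ref{lem:real} applies.
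\end{proof}

\begin{remark}
For fixed $h$ and $\tau$ and $n\to\infty$, the ratio of the two bounds (with $\delta=0$) tends to $\pi/4$. Both decay like $(1+9\omega^2\tau^2)^{-n/2}$, whereas~\eqref{eq:hb} decays like $(1+\omega^2\tau^2)^{-n/2}$. So HB overestimates the least amplitude by a factor that is exponential in $n$.
\end{remark}

\section{Example}\label{sec:example}
Table~\ref{tab} evaluates~\eqref{eq:main} and~\eqref{eq:hb} for $n=2$. Its last row is the switching rate of the SSM. There, with $b=h/(2\tau)$, the switching condition $x(0)=0$ reads $b(1+\cosh^{-2}b)=2\tanh b$. This gives $h\approx3.212\,\tau$ and $\hat x\approx0.658\,K\tau$, in line with the value $0.066$ simulated in~\cite{nwr} for $K=1$ and $\tau=0.1$.

According to HB, no linear manifold can lower this amplitude by more than about $9\%$ without switching faster. By Theorems~\ref{thm:lower} and~\ref{thm:upper}, the true limit is $0.161\,K\tau$, a reduction by a factor of about $4.1$.

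\begin{table}[h]
\centering
\caption{Least chattering amplitude in units of $K\tau$}\label{tab}
\begin{tabular}{|c|c|c|c|}
\hline
$h/\tau$ & Exact infimum~\eqref{eq:main} & HB bound~\eqref{eq:hb} & Ratio\\ \hline\hline
$0.5$ & $0.000682$ & $0.00489$ & $7.2$\\ \hline
$1$ & $0.00555$ & $0.0346$ & $6.2$\\ \hline
$2$ & $0.0431$ & $0.203$ & $4.7$\\ \hline
$3.212$ & $0.161$ & $0.598$ & $3.7$\\ \hline
\end{tabular}
\end{table}

\section{Conclusion}\label{sec:conclusion}
For an integrator with a critically damped second-order actuator, the infimum of the chattering amplitude over all dynamic sliding manifolds, at mean switching interval $h$, is $\frac{K\tau}8\Phi(h/\tau)$. Nonlinear manifolds and irregular switching patterns gain nothing over stable symmetric cycles of admissible linear manifolds. These cycles rely on a pulse-shaped sliding variable, which harmonic balance cannot represent. It remains open how closely the bound can be approached with a manifold of fixed order, with a globally attracting cycle, or with one manifold for a wide range of $\tau$.

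\end{document}
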